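# Dynamics of the accelerated t-SNE without linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the early exaggeration stage of t-SNE under Nesterov's accelerated gradient method. Iwasaki & Hino (2025) linearized the forces, sent the step size to zero, and solved the resulting differential equation with Bessel functions. We prove that their formula describes the nonlinear discrete algorithm itself. From a Gaussian initialization, a non-asymptotic error bound holds at every embedded point, for every affinity matrix, and without a cluster assumption. The initial scale need only be small compared with $(\log n)^{-1/2}$. From scale $n^{-a}$, the formula stays valid until time $(a-o(1))\sqrt n\log n$, beyond the previous window $o(\sqrt n)$. Both thresholds are sharp. As a consequence, accelerated t-SNE separates clusters with relative spectral gap $1/\kappa$ in $O(\sqrt\kappa\log n)$ iterations, whereas gradient descent with the same parameters needs order $\kappa$.

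## 1 Introduction

Two-dimensional maps are a standard way to inspect high-dimensional data, and t-SNE (van der Maaten & Hinton, 2008) is among the most widely used methods for producing them. Clusters form during its first phase, the early exaggeration (EE) stage. Cai & Ma (2022) related this stage, under gradient descent (GD), to spectral clustering.

Iwasaki & Hino (2025) carried this picture over to Nesterov's accelerated gradient method (NAG; Nesterov, 1983). Their main result, Theorem 6.4, expresses the solution of a linear ordinary differential equation (ODE) through the Bessel functions $J_1$ and $I_1$. Their Proposition 6.5 shows that this solution approaches the span of the cluster indicators. Both statements assume clustered data and times $t=o(\sqrt n)$.

These results concern the ODE, and give no bound on its distance from the iterates that t-SNE computes. Such a bound does not follow from the accuracy of a single linearized step, for two reasons. First, NAG can amplify perturbations exponentially, even for convex objectives (Attia & Koren, 2021). Second, it has no maximum principle, so a single point may leave the region where linearization is accurate. We resolve both difficulties.

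### 1.1 Contributions

- We bound the distance between the actual NAG iterates and the closed form at every point. The constants are absolute, and no assumption is made on clusters, gaps or sparsity. [Theorem 5.2]
- We extend the formula past the window $t=o(\sqrt n)$, and transfer implicit regularization from the ODE to the algorithm. [Corollaries 5.3, 5.4]
- We prove that NAG separates clusters in $O(\sqrt\kappa\log n)$ iterations, while GD needs order $\kappa$. In the linearized dynamics, no momentum schedule improves on NAG's order in the worst case. [Theorem 6.1, Proposition 6.2]
- We show that the initial scale and the time horizon are sharp, and that the bound fails for worst-case initializations. [Proposition 7.1]

All proofs are in the Appendix.

### 1.2 Key take aways for t-SNE users

With a small random initialization, the closed form predicts the position of each individual point. For step sizes of order $n$, the Bessel function should be replaced by the polynomial in (4). The stopping time in Theorem 6.1 comes from a scalar recursion that depends only on $n$ and the step size, so computing it needs no eigendecomposition.

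## 2 Related work

### 2.1 SNE algorithm and recent developments

Linderman & Steinerberger (2019) proved that clusters contract under GD, and Arora et al. (2018) proved that they also stay apart. The latter result allows a constant initial scale and a growing number of clusters. However, each point must have substantial affinity to more than half of its cluster, which excludes sparse affinities.

Cai & Ma (2022) compare GD with a power iteration in the Euclidean norm. Their condition (T1.D) forces $k\|A\|\to0$, where $k$ is the iteration count and $A$ is the matrix in (3). Our bound allows $k\|A\|\to\infty$. Recent work on continuum limits (Calder et al., 2026) and critical points (Haridas & Murray, 2026) addresses other aspects of t-SNE.

### 2.2 Gradient methods to differential equation

The ODE for NAG and its Bessel solution on quadratics are due to Su et al. (2016). Kindermann (2021) expressed the discrete linear iteration through Gegenbauer polynomials, and Paquette et al. (2020) derived Bessel asymptotics for Nesterov polynomials. We claim no novelty for this linear theory.

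### 2.3 Acceleration methods

Lambert et al. (2023) tested Nesterov momentum for t-SNE experimentally. A square-root gain in the spectral gap is known for power iteration with momentum (Xu et al., 2018; Aguié et al., 2026). Our contribution is to obtain it for the t-SNE iteration.

NAG is stable on a fixed quadratic (Chen et al., 2018), and Gibson et al. (2024) discuss its difficulties with time-varying costs. Lemma 4.2 adapts the classical Lyapunov function of NAG to slowly varying Hessians. Lemma 4.4 is a variant of the Maurey–Pisier interpolation (Pisier, 1986).

## 3 Original t-SNE algorithm

A map is $y=(y_1,\dots,y_n)\in(\mathbb R^2)^n$. Its Euclidean norm is $\|y\|$, and $\|y\|_\infty=\max_i|y_i|$. An $n\times n$ matrix acts on both coordinates of a map. For matrices, $\|\cdot\|$ is the spectral norm, and $\|x\|_M^2=\langle x,Mx\rangle$. We write $\mathbf L(\cdot)$ for the graph Laplacian and $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. In non-asymptotic statements, $c,C>0$ are absolute constants.

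An *affinity matrix* $P=(p_{ij})$ is symmetric and nonnegative, with zero diagonal and total sum one. For step size $h>0$ and exaggeration $\alpha>0$, put

$$
F(y)_i=h\sum_{j\ne i}\frac{\alpha p_{ij}-q_{ij}}{1+|y_i-y_j|^2}(y_i-y_j),\qquad
q_{ij}=\frac{(1+|y_i-y_j|^2)^{-1}}{Z},\tag{1}
$$

where $Z=\sum_{i\ne j}(1+|y_i-y_j|^2)^{-1}$. Accelerated t-SNE is the iteration

$$
y^{k+1}=w^k-F(w^k),\qquad w^k=y^k+\beta_k(y^k-y^{k-1}),\tag{2}
$$

with $y^{-1}=y^0$, $\beta_0=0$, and $\beta_k=\frac{k-1}{k+2}$ for $k\ge1$. Set

$$
L=h\alpha\,\mathbf L(P),\qquad \mu=\frac h{n-1},\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad A=L-\mu\Pi .\tag{3}
$$

Then $A=DF(0)$. In the notation of Iwasaki & Hino, $A=h\mathbf L(\alpha P-H_n)$. We use two conditions.

**(I.G)** The initial map is $y^0\sim N(0,\varepsilon^2I_{2n})$.

**(T.S)** The step size satisfies $\|L\|\le1$ and $\mu\le1$.

The first part of (T.S) is the usual step-size condition for NAG. It implies the second when $\alpha\ge1$, since $\|\mathbf L(P)\|\ge1/(n-1)$. We assume (T.S) throughout, so the spectrum of $A$ lies in $[-\mu,1]$.

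If $F(w)$ is replaced by $Aw$, then (2) gives $y^k=\Phi_k(A)y^0$ for a polynomial $\Phi_k$, with $\Phi_0=1$. By Kindermann (2021, Theorem 1),

$$
\Phi_k(\sigma)=(1-\sigma)^{(k+1)/2}\,\frac{C^{(3/2)}_{k-1}(\sqrt{1-\sigma})}{C^{(3/2)}_{k-1}(1)},\qquad k\ge1,\tag{4}
$$

where $C^{(3/2)}_{k-1}$ is the Gegenbauer polynomial. We call $G_k=\Phi_k(-\mu)$ the *gain*. It does not depend on $P$.

## 4 Behavior of the update equation

We first describe the derivative of the force on small maps.

**Lemma 4.1.** *(Hessian) There are symmetric matrices $M(w),N(w)$ with $DF(w)=M(w)-\mu\Pi+N(w)$ such that, whenever $\|w\|_\infty,\|w'\|_\infty\le r\le1/10$,*

$$
(1-12r^2)L\preceq M(w)\preceq L,\qquad M(w)-M(w')\preceq Cr\|w-w'\|_\infty L,\qquad \|N(w)\|\le C\mu r^2 .
$$

NAG is stable as long as the relative increase of the Hessian at step $k$ is at most about $2/k$.

**Lemma 4.2.** *(Slowly varying Hessians) Let $0\preceq M_k\preceq I$ for $0\le k<K$, and let $k^2M_k\preceq(k+1)^2M_{k-1}$ for $1\le k<K$. Suppose that $x^{-1}=x^0$ and*

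$$
x^{k+1}=v^k-M_kv^k-f^k,\qquad v^k=x^k+\beta_k(x^k-x^{k-1}).
$$

*Put $Q_k=\|x^0\|+\sum_{j<k}(j+2)\|f^j\|$. Then, for $1\le k\le K$,*

$$
\|x^k\|\le Q_k,\qquad \|x^k\|_{M_{k-1}}\le\frac{2Q_k}{k+1},\qquad \|v^k-v^{k-1}\|\le\frac{12Q_k}{k+1}.
$$

By Lemma 4.1, the hypothesis holds if every point moves by a small multiple of $1/k$ at step $k$. Regard $y^k$ and $w^k$ as functions of $y^0$. For $r,r'>0$, define the decreasing sets

$$
\Omega_k=\Big\{y^0:\ \|w^j\|_\infty\le r\ \ (0\le j<k),\quad \|w^j-w^{j-1}\|_\infty\le\frac{r'}{j+1}\ \ (1\le j<k)\Big\}.
$$

**Proposition 4.3.** *(Jacobian) Fix $K$ and put $s=K\sqrt\mu$. There are absolute constants $c_1,C_1>0$ such that, if $rr'\le c_1$ and $r^2(1+s)^3\le c_1$, then on $\Omega_k$, for $1\le k\le K$,*

$$
\|Dy^k-\Phi_k(A)\|\le C_1r^2(1+s)^3G_k,\qquad \|D(w^k-w^{k-1})\|\le\frac{C_1(1+s)^2G_k}{k+1}.
$$

Thus pointwise bounds on the trajectory give spectral bounds on its Jacobian. We also need to pass from the Jacobian back to individual points without losing a factor $\sqrt n$. This is possible because $F$ is odd.

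**Lemma 4.4.** *(Odd functions) Let $X,X'$ be independent $N(0,\varepsilon^2I)$ vectors, and let $X_\theta=X\cos\theta+X'\sin\theta$. Let $f$ be an odd real $C^1$ function with $\|\nabla f\|\le\Lambda$ on a Borel set $\Omega$. For every $\ell>0$, there is an event of probability at least $1-2e^{-\ell}$ on which*

$$
X_\theta\in\Omega\ \text{ for all }\theta\quad\Longrightarrow\quad \max_\theta|f(X_\theta)|\le\pi\varepsilon\Lambda\sqrt{\ell/2}.
$$

The set $\Omega$ need not be convex. Since the conclusion holds on the whole ellipse $\{X_\theta\}$, the lemma can be alternated with Proposition 4.3 in an induction on $k$.

## 5 Solution path with NAG

Define $\varphi(0)=1$ and, for $x>0$,

$$
\varphi(x^2)=\frac{2J_1(x)}x,\qquad \varphi(-x^2)=\frac{2I_1(x)}x .
$$

The closed form in Theorem 6.4 of Iwasaki & Hino, with the initial vector expanded in the eigenbasis, is

$$
Y(t)=\varphi(t^2A/h)\,y^0,\qquad t=k\sqrt h .\tag{5}
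$$

Classical asymptotics relate (4) to (5).

**Lemma 5.1.** *Let $k\ge1$. For $\sigma\in[0,1]$, we have $|\Phi_k(\sigma)-\varphi(k^2\sigma)|\le Ck^{-3/4}$. For $m\in(0,1]$,*

$$
\Big|\log\frac{\Phi_k(-m)}{\varphi(-k^2m)}\Big|\le C(km+\sqrt m),\qquad \Phi_k(-m)\ge ce^{k\sqrt m/3},\qquad \Big|\frac{d}{dm}\log\Phi_k(-m)\Big|\le\frac{Ck}{\sqrt m}.
$$

Let the columns of $U$ be orthonormal eigenvectors for the negative eigenvalues of $A$. Let $\nu\in[0,1]$ be the largest norm of a row of $U$, with $\nu=0$ if there are no such eigenvalues. For a horizon $K\ge1$ and $\delta\in(0,1)$, put

$$
s=K\sqrt\mu,\qquad \ell=\log\frac{32nK}\delta,\qquad B=1+\nu G_K,
$$

$$
\rho=\varepsilon B\sqrt\ell,\qquad \vartheta=\varepsilon^2\ell\,BG_K(1+s)^3 .
$$

Here $\rho$ bounds the size of the map during the run, and $\vartheta$ is the error relative to that size.

**Theorem 5.2.** *(Solution path of the algorithm) There are absolute constants $c_0,C>0$ with the following property. Let $P$ be any affinity matrix, and assume (I.G), (T.S) and $\vartheta\le c_0$. With probability at least $1-\delta$, the iterates (2) satisfy, for all $1\le k\le K$,*

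$$
\|y^k\|_\infty\le C\rho,\qquad \|y^k-\Phi_k(A)y^0\|_\infty\le C\rho\,\vartheta ,\tag{6}
$$

*and, whenever also $k\mu\le1$,*

$$
\|y^k-Y(k\sqrt h)\|_\infty\le C\rho\,\big(\vartheta+k^{-3/4}+k\mu\big).\tag{7}
$$

In asymptotic statements, $n\to\infty$, $\delta=1/n$, and $t=K\sqrt h$.

**Corollary 5.3.** *(Range of validity) Assume (I.G), $K\to\infty$, $\log K=O(\log n)$ and $K\mu\to0$. Suppose that either*

1. *$t=O(\sqrt n)$ and $\varepsilon\sqrt{\log n}\to0$, or*
2. *$\varepsilon=n^{-a}$ and $t\le(a-b)\sqrt n\log n$, for constants $a>b>0$.*

*Then, for every sequence of affinity matrices, $\|y^K-Y(t)\|_\infty=o(\rho)$ with probability at least $1-1/n$. In the first case, $\rho\asymp\varepsilon\sqrt{\log n}$.*

The step size need not be small: in both cases, $K\mu\to0$ holds for every $h=o(n/\log^2n)$.

The implicit regularization in Proposition 6.5 of Iwasaki & Hino also holds for the algorithm.

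**Corollary 5.4.** *(Implicit regularization) Let $P^*$ be the weight matrix of a graph with $R$ components, and let $\Pi^*$ project onto $\ker\mathbf L(P^*)$. Assume (I.G), $\varepsilon^2\log(nK)\to0$, and*

$$
t=o(\sqrt n),\qquad t^2\alpha\lambda_{R+1}(\mathbf L(P^*))\to\infty,\qquad t^2\alpha\|\mathbf L(P-P^*)\|\to0 .
$$

*Then $\|y^K-\Pi^*y^0\|/\|y^0\|\to0$ in probability.*

## 6 Stop timing

A statement of the last kind does not show that clusters are visible. For fixed $R$, the ratio $\|\Pi^*y^0\|/\|y^0\|$ tends to zero, so the zero map satisfies the same conclusion. The error must instead be compared with the distance between clusters.

Partition the points into $R\ge2$ clusters of size at least $\pi_0n$, with $R$ and $\pi_0>0$ fixed. Let $P^*$ be $P$ with its between-cluster entries set to zero. Define the gap and the leakage by

$$
\gamma=h\alpha\lambda_{R+1}(\mathbf L(P^*)),\qquad \xi=h\alpha\max_i\sum_j(p_{ij}-p^*_{ij}).
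$$

**(T.C)** The parameters satisfy $n^{-O(1)}\le\mu\le\gamma$ and $\xi\log n=o(\mu)$.

Let $d_{\rm in}(y)$ be the largest distance within a cluster, and $d_{\rm out}(y)$ the smallest distance between points in different clusters.

**Theorem 6.1.** *(Accelerated clustering) Assume (T.C), and (I.G) with $\varepsilon\le n^{-1/4}(\log n)^{-4}$. Stop at*

$$
K=\min\{k:\ G_k\ge\sqrt n\log n\}.
$$

*Then $K=O(\mu^{-1/2}\log n)$. Let $\bar y$ be the initial mean of all points and $\bar y_a$ that of cluster $a$. Uniformly over clusters $a$ and points $i$ in cluster $a$,*

$$
y_i^K=G_K\big(\bar y_a-\bar y+o_{\mathbb P}(\varepsilon/\sqrt n)\big).\tag{8}
$$

*In particular, $d_{\rm in}(y^K)/d_{\rm out}(y^K)\to0$ in probability.*

Put $\kappa=\|\mathbf L(P)\|/\lambda_{R+1}(\mathbf L(P^*))$. The choice

$$
\alpha=\frac1{(n-1)\lambda_{R+1}(\mathbf L(P^*))},\qquad h=\frac{1}{\alpha\|\mathbf L(P)\|}
$$

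gives $\mu=\gamma=1/\kappa$, and hence $K=O(\sqrt\kappa\log n)$. The stopping time has $t\asymp\sqrt n\log n$, so it lies outside the earlier window.

### 6.1 Lower bounds

**Proposition 6.2.**

1. *Under the hypotheses of Theorem 6.1, run GD, $y^{k+1}=y^k-F(y^k)$. For large $n$ and each $k\le c/\gamma$, with probability at least $3/4$ we have $d_{\rm out}(y^k)\le C\pi_0^{-1/2}d_{\rm in}(y^k)$.*
2. *For large even $N$ and $1\le m\le N$, there is an affinity matrix on $n\asymp Nm$ points with two equal clusters, $\xi=0$ and $\kappa\asymp m^2$, for which the following holds. If $p$ is a deterministic polynomial of degree at most $c\sqrt\kappa\log n$, then under (I.G) the map $p(\mathbf L(P))y^0$ has $d_{\rm in}<d_{\rm out}$ with probability at most $1/2$.*

Up to translation, $k$ linearized steps produce such a map with $\deg p\le k$, for any prescribed schedules of momentum, step size and exaggeration.

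## 7 Examples

The following examples show the limits of Theorem 5.2. For even $n$, the *matching* is the affinity matrix with $p_{ij}=1/n$ on $n/2$ disjoint pairs.

**Proposition 7.1.**

1. *(Initial scale) For the matching, take (I.G), $h\alpha=n/2$ and $h$ sufficiently small. Put $x=\varepsilon\sqrt{\log n}$. With probability tending to one, $\|y^1-\Phi_1(A)y^0\|_\infty\ge c\min(x,x^3)$.*
2. *(Horizon) For the matching, take (I.G), $\varepsilon=n^{-a}$, $\log K=O(\log n)$, $K\mu\to0$ and $t\sim(a+b)\sqrt n\log n$, with $a,b>0$. There is $c'>0$, independent of $n$, such that $\|y^K-Y(t)\|_\infty\ge c'\rho$ with probability tending to one.*
3. *(Randomness) For infinitely many $n$, there are $P$, $\alpha$ and $h\le1$ satisfying (T.S), an index $K=O(\log n)$, and a deterministic map with $\|y^0\|_\infty=n^{-c}$, such that*

$$
\|\Phi_K(A)y^0\|_\infty\ge n^c,\qquad\text{but}\qquad \|y^K\|_\infty=O(\log^2n).
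$$

The first example attains the order of the error in (6). The first two show that both thresholds in Corollary 5.3 are the limits of the linear description.

## 8 Conclusion

The Bessel solution describes the nonlinear accelerated t-SNE iteration point by point, on every affinity graph. Its validity past $t=o(\sqrt n)$ yields a proved speed-up over GD.

Several questions remain. The horizon is sharp in the worst case over $P$. For a few large clusters, Theorem 5.2 gives a longer horizon, which we have not shown to be optimal. Theorem 6.1 needs a polynomially small initial scale, and the lower bound over all schedules is proved only for linearized dynamics. We have not treated the embedding stage.

## References

- Aguié, Even & Massoulié (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
- Arora, Hu & Kothari (2018). An analysis of the t-SNE algorithm for data visualization. COLT.
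- Attia & Koren (2021). Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
- Cai & Ma (2022). Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. JMLR 23.
- Calder, Huang, Murray & Pickarski (2026). On the continuum limit of t-SNE for data visualization. arXiv:2604.12041.
- Chen, Jin & Yu (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
- DLMF. *NIST Digital Library of Mathematical Functions*.
- Gibson, Acharya, Parashar, Gaudio & Annaswamy (2024). On the stability of gradient descent with second order dynamics for time-varying cost functions. arXiv:2405.13765.
- Haridas & Murray (2026). On the abundance of critical points of the t-SNE energy. arXiv:2609.04379.
- Iwasaki & Hino (2025). Dynamics of the accelerated t-SNE. TMLR.
- Kindermann (2021). Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. arXiv:2101.08168.
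- Lambert, Lee, Couplet & de Bodt (2023). Nesterov momentum and gradient normalization to improve t-SNE convergence and neighborhood preservation, without early exaggeration. ESANN.
- Linderman & Steinerberger (2019). Clustering with t-SNE, provably. SIAM J. Math. Data Sci. 1.
- Nesterov (1983). A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR 269.
- Paquette, van Merriënboer, Paquette & Pedregosa (2020). Halting time is predictable for large models. arXiv:2006.04299.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
- Scaman, Bach, Bubeck, Lee & Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML.
- Su, Boyd & Candès (2016). A differential equation for modeling Nesterov's accelerated gradient method. JMLR 17.
- Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.
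- van der Maaten & Hinton (2008). Visualizing data using t-SNE. JMLR 9.
- Xu, He, De Sa, Mitliagkas & Ré (2018). Accelerated stochastic power iteration. AISTATS.

# A Behavior of the update equation

## A.1 Proof of Lemma 4.1

Let $g_1(d)=d/(1+|d|^2)$ and $g_2(d)=d/(1+|d|^2)^2$. Then $F=F^{\rm att}-F^{\rm rep}$, where

$$
F^{\rm att}_i=h\alpha\sum_jp_{ij}g_1(w_i-w_j),\qquad F^{\rm rep}=\frac hZV,\qquad V_i=\sum_jg_2(w_i-w_j).
$$

Set $M=DF^{\rm att}$. It is symmetric, with quadratic form

$$
\langle x,Mx\rangle=h\alpha\sum_{i<j}p_{ij}\big\langle x_i-x_j,\,Dg_1(w_i-w_j)(x_i-x_j)\big\rangle .
$$

The eigenvalues of $Dg_1(d)$ are $(1+|d|^2)^{-1}$ and $(1-|d|^2)(1+|d|^2)^{-2}$. For $|d|\le2r$, they lie in $[1-12r^2,1]$. Since $g_1$ is smooth and odd, $\|D^2g_1\|\le Cr$ on this disc. This proves both claims about $M$.

Since $\nabla Z=-4V$,

$$
DF^{\rm rep}=\frac hZDV+\frac{4h}{Z^2}VV^\top .
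$$

We have $Dg_2(d)=I+O(r^2)$ and $\sum_{i<j}|x_i-x_j|^2=n\|\Pi x\|^2$, so $\|DV-n\Pi\|\le Cnr^2$. Also $\|V\|^2\le4n^3r^2$ and $n(n-1)/(1+4r^2)\le Z\le n(n-1)$. Hence $N=\mu\Pi-DF^{\rm rep}$ has norm at most $C\mu r^2$. ∎

## A.2 Proof of Lemma 4.2

Let $a_k=(k+2)/2$ and $z^k=a_kv^k-(a_k-1)x^k$, so that $z^0=x^0$. The identity $a_{k+1}\beta_{k+1}=a_k-1$ gives

$$
z^{k+1}=a_kx^{k+1}-(a_k-1)x^k=z^k-a_k(M_kv^k+f^k).\tag{A.1}
$$

Put $E_0=\|x^0\|^2$ and $E_k=\|z^k\|^2+a_{k-1}^2\|x^k\|^2_{M_{k-1}}$.

Suppose first that $f^k=0$, and drop the index $k$. Since $M(I-M)^2\preceq M-M^2$,

$$
\begin{aligned}
E_{k+1}&\le\|z-aMv\|^2+a^2\|v\|_M^2-a^2\|Mv\|^2\\
&=\|z\|^2-2a\langle Mv,z\rangle+a^2\|v\|_M^2\\
&=\|z\|^2+\|av-z\|_M^2-\|z\|_M^2\\
&\le\|z\|^2+\tfrac{k^2}4\|x\|_M^2\le E_k .
\end{aligned}
$$

The last inequality is the hypothesis on $M_k$. A nonzero $f^k$ changes $z^{k+1}$ by $-a_kf^k$ and $x^{k+1}$ by $-f^k$. By the triangle inequality, it adds at most $\sqrt2a_k\|f^k\|$ to $\sqrt{E_{k+1}}$. Thus $\sqrt{E_k}\le Q_k$, which gives the second claim and $\|z^k\|\le Q_k$.

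By (A.1), $x^{k+1}$ is a convex combination of $x^k$ and $z^{k+1}$. This gives the first claim. For the third, write $v^k-v^{k-1}$ as the sum of

$$
\frac{z^k-x^k}{a_k},\qquad \frac{z^k-x^{k-1}}{a_{k-1}},\qquad \frac{x^{k-1}-z^{k-1}}{a_{k-1}} .
$$

Each term has norm at most $4Q_k/(k+1)$. ∎

## A.3 The linear recursion

Consider $x^{k+1}=(I-A)v^k+e^k$, with $v^k$ as in Lemma 4.2. By linearity,

$$
x^k=\Phi_k(A)x^0+\sum_{j<k}\Psi_{k,j}(A)e^j .\tag{A.2}
$$

Here $\Psi_{k,j}(\sigma)$ is the scalar solution with $x^0=0$, $e^j=1$, and all other inputs zero.

**Lemma A.1.** *The gains satisfy $1\le G_k\le G_{k+1}\le4G_k$. We have $|\Phi_k|\le1$ on $[0,1]$ and $1\le\Phi_k\le G_k$ on $[-\mu,0]$. For $j<k$, we have $0\le\Psi_{k,j}(0)\le j+2$ and*

$$
\|\Psi_{k,j}(A)\|\le(j+2)\frac{G_k}{G_j},\qquad
\|L^{1/2}\Psi_{k,j}(A)\|\le\frac{2+k\sqrt\mu}{k}(j+2)\frac{G_k}{G_j}.
$$

*Also $\|L^{1/2}\Phi_k(A)\|\le(2+k\sqrt\mu)G_k/k$.*

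*Proof.* For $\sigma\in[0,1]$, Lemma 4.2 with $M_k=\sigma$ gives

$$
|\Phi_k|\le1,\quad \sqrt\sigma\,|\Phi_k|\le\frac2{k+1},\quad |\Psi_{k,j}|\le j+2,\quad \sqrt\sigma\,|\Psi_{k,j}|\le\frac{2(j+2)}{k+1}.
$$

For $\sigma=-m\le0$, the homogeneous recursion reads

$$
x^{k+1}-x^k=(1+m)\beta_k(x^k-x^{k-1})+mx^k .
$$

By induction, $\Phi_k(-m)$, $\Psi_{k,j}(-m)$ and their increments in $k$ are nonnegative and nondecreasing in $m$. In particular, $(1+\mu)G_k\le G_{k+1}\le2(1+\mu)G_k$.

Let $\chi_k=\Psi_{k,j}(-\mu)/G_k$. Then $\chi_j=0$ and $\chi_{j+1}=1/G_{j+1}$. For $k>j$,

$$
\chi_{k+1}-\chi_k=\beta_k\frac{(1+\mu)G_{k-1}}{G_{k+1}}(\chi_k-\chi_{k-1}).
$$

The coefficient lies in $[0,\beta_k]$, so $\chi_k\le\Psi_{k,j}(0)/G_{j+1}\le(j+2)/G_j$. The matrix bounds follow from $L\preceq A+\mu I$ and $\sqrt{\sigma+\mu}\le\sqrt{\max(\sigma,0)}+\sqrt\mu$. ∎

## A.4 Proof of Proposition 4.3

Fix a start in $\Omega_k$ and a unit vector $x^0$. Let $x^j=(Dy^j)x^0$ and $v^j=(Dw^j)x^0$. These satisfy the recursion of Lemma 4.2 with

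$$
M_j=M(w^j),\qquad f^j=(N(w^j)-\mu\Pi)v^j .
$$

For small $c_1$, Lemma 4.1 gives $L/2\preceq M_j\preceq I$ for $j<k$. For $1\le j<k$, it also gives

$$
M_j\preceq\Big(1+\frac{Crr'}{j+1}\Big)M_{j-1}\preceq\Big(\frac{j+1}j\Big)^2M_{j-1}.
$$

Hence Lemma 4.2 applies.

We prove $\|x^j\|\le2G_j$ for $j\le k$ by induction. It holds at $j=0$; assume it for indices below $j$. For $i<j$, we have $\|v^i\|\le6G_i$ and $\|f^i\|\le C\mu G_i$. Therefore

$$
Q_i\le C(1+s)^2G_i\qquad(i\le j).\tag{A.3}
$$

Since $\|v^i\|_L\le2\|x^i\|_L+\|x^{i-1}\|_L$ and $\|x^0\|_L\le1$, Lemma 4.2 yields

$$
\|v^i\|_L\le\frac{C(1+s)^2G_i}{i+1}.
$$

Apply (A.2) with $e^i=(L-M_i)v^i-N(w^i)v^i$. As $0\preceq L-M_i\preceq12r^2L$, the Cauchy–Schwarz inequality and Lemma A.1 give

$$
\|\Psi_{j,i}(A)(L-M_i)v^i\|\le12r^2\|L^{1/2}\Psi_{j,i}(A)\|\,\|v^i\|_L\le\frac{Cr^2(1+s)^3G_j}{j},
$$

$$
\|\Psi_{j,i}(A)N(w^i)v^i\|\le Cr^2\mu(i+2)G_j .
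$$

Summing over $i<j$ and using $\mu j^2\le s^2$, we obtain

$$
\|x^j-\Phi_j(A)x^0\|\le C_1r^2(1+s)^3G_j .
$$

Choose $c_1\le1/C_1$. Then $\|x^j\|\le2G_j$, which completes the induction and proves the first claim. The second follows from (A.3) and the last bound of Lemma 4.2. ∎

## A.5 Proof of Lemma 4.4

For each $\theta$, the vectors $X_\theta$ and $\dot X_\theta=dX_\theta/d\theta$ are independent $N(0,\varepsilon^2I)$. Define

$$
S=\frac1\pi\int_0^\pi|\langle\nabla f(X_\theta),\dot X_\theta\rangle|\,\mathbf 1_\Omega(X_\theta)\,d\theta .
$$

Conditionally on $X_\theta$, the integrand is the absolute value of a centered Gaussian with variance at most $\varepsilon^2\Lambda^2$. Jensen's inequality gives $\mathbb Ee^{uS}\le2e^{u^2\varepsilon^2\Lambda^2/2}$ for $u>0$. Hence $S\le\varepsilon\Lambda\sqrt{2\ell}$ with probability at least $1-2e^{-\ell}$.

Since $f(X_{\theta+\pi})=-f(X_\theta)$, the function $|\frac d{d\theta}f(X_\theta)|$ has period $\pi$. If the ellipse lies in $\Omega$, then for every $\theta$,

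$$
2|f(X_\theta)|=|f(X_{\theta+\pi})-f(X_\theta)|\le\pi S .\qquad∎
$$

# B Solution path with NAG

## B.1 Proof of Lemma 5.1

For the first claim, we may assume that $k$ is large. Write $\sigma=\sin^2\theta$ with $\theta\in[0,\pi/2]$. The function $2J_1(x)/x$ and its derivative $-2J_2(x)/x$ are both $O((1+x)^{-3/2})$. Kindermann (2021, Proposition 2) gives $|\Phi_k(\sigma)|\le C(k\sqrt\sigma)^{-3/2}$. These bounds settle the case $\theta\ge k^{-1/2}$.

For $\theta\le k^{-1/2}$, we use the Hilb-type formula (Szegő, 1975, Theorem 8.21.12). With both Jacobi parameters equal to one, it gives, uniformly on $(0,\pi/2]$,

$$
\frac{C^{(3/2)}_{k-1}(\cos\theta)}{C^{(3/2)}_{k-1}(1)}=\Big(\frac\theta{\sin\theta}\Big)^{3/2}\varphi\big((k+\tfrac12)^2\theta^2\big)+O(k^{-2}).
$$

In our range, $\cos^{k+1}\theta\,(\theta/\sin\theta)^{3/2}=1+O(k\theta^2)$ and $0\le(k+\frac12)\theta-k\sin\theta\le\theta$. The error is therefore at most

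$$
C(k\theta^2+\theta)(1+k\theta)^{-3/2}+Ck^{-2}\le Ck^{-3/4}.
$$

For negative arguments, let $u$ have density $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. The standard integral representations (DLMF 18.10.4 and 10.32.2) give

$$
\Phi_k(-m)=(1+m)\,\mathbb E\,b^{k-1},\qquad b=1+m+u\sqrt{m(1+m)},\qquad \varphi(-x^2)=\mathbb Ee^{xu}.\tag{B.1}
$$

Uniformly in $u$ and $m\le1$, we have $b\ge1/2$, $\log b=u\sqrt m+O(m)$, and $|\partial_mb|\le C/\sqrt m$. On the event $u\ge1/2$, we also have $b\ge1+\sqrt m/2\ge e^{\sqrt m/3}$. The three remaining claims follow. ∎

## B.2 Proof of Theorem 5.2

Write $G=G_K$ and $\Delta_k=y^k-\Phi_k(A)y^0$. Choose

$$
r=6\pi\rho,\qquad r'=\pi C_1\varepsilon\sqrt\ell\,(1+s)^2G .
$$

Then $rr'\le C\vartheta$ and $r^2(1+s)^3G=36\pi^2B\vartheta$. Since $B\le2G$, a small $c_0$ ensures the hypotheses of Proposition 4.3 and also $36\pi^2C_1\vartheta\le1$.

**Gradient bounds.** Splitting the spectrum at zero and using Lemma A.1, every row of $\Phi_k(A)$ has norm at most $1+\nu G=B$. Consider the following maps as functions of $y^0$. All are smooth and odd. On $\Omega_k$, each scalar coordinate has gradient norm at most $\Lambda$:

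| Map | $\Lambda$ |
|---|---|
| $\Delta_k$ | $36\pi^2C_1B\vartheta$ |
| $w^k$ | $6B$ |
| $w^k-w^{k-1}$, for $k\ge1$ | $C_1(1+s)^2G/(k+1)$ |
| $(\Phi_k(A)-\varphi(k^2A))y^0$, for $1\le k\le1/\mu$ | $CB(k^{-3/4}+k\mu)$ |

The first and third lines are Proposition 4.3. The first line bounds the coordinate gradients of $y^k$ and $y^{k-1}$ by $2B$, which gives the second. The fourth follows from Lemma 5.1, the same spectral splitting, and $2\sqrt\mu\le k\mu+1/k$.

Apply Lemma 4.4 to every coordinate of these maps for $0\le k\le K$, with $X=y^0$, one common $X'$, and $\Omega=\Omega_k$. There are at most $16nK$ functions. Thus all the implications hold together with probability at least $1-32nKe^{-\ell}=1-\delta$. On this event, if the ellipse lies in $\Omega_k$, each map in the table has $\|\cdot\|_\infty\le\pi\varepsilon\Lambda\sqrt\ell$ along the entire ellipse.

**Induction.** The ellipse lies in $\Omega_0$, which is the whole space. Suppose that it lies in $\Omega_k$, with $k\le K$. The second and third lines give, along the ellipse,

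$$
\|w^k\|_\infty\le r,\qquad \|w^k-w^{k-1}\|_\infty\le\frac{r'}{k+1}\quad(k\ge1).
$$

Hence it lies in $\Omega_{k+1}$.

All the bounds therefore hold at $\theta=0$ for every $k\le K$. The first line gives $\|\Delta_k\|_\infty\le C\rho\vartheta$, and adding the fourth gives (7). Finally, $y^k=(w^k+\beta_ky^{k-1})/(1+\beta_k)$ shows that $\|y^k\|_\infty\le r$. ∎

## B.3 Proof of Corollary 5.3

We have $\ell\asymp\log n$ and $s=t/\sqrt{n-1}$. Lemma 5.1 and (B.1) give $G_K\le Ce^s$, so

$$
\vartheta\le C\varepsilon^2\ell\, e^{2s}(1+s)^3 .
$$

This tends to zero in both cases, and (7) applies. In the first case, $B=O(1)$. ∎

## B.4 Proof of Corollary 5.4

Here $s\to0$, so $G_K$ and $B$ are bounded and $\vartheta\to0$. On the event in B.2, integrating $D\Delta_K$ along half of the ellipse gives

$$
\|\Delta_K\|\le C\vartheta(\|X\|+\|X'\|)=o_{\mathbb P}(\|y^0\|).
$$

It remains to show that $\|\Phi_K(A)-\Pi^*\|\to0$. Let $L^*=h\alpha\mathbf L(P^*)$, $\zeta=\|L-L^*\|$ and $\gamma=\lambda_{R+1}(L^*)$. The hypotheses say that $K^2(\mu+\zeta)\to0$ and $K^2\gamma\to\infty$.

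Using (A.2) with $A=0$ and $e^j=-\sigma v^j$, we get $|\Phi_K(\sigma)-1|\le CK^2|\sigma|$ on $[-\mu,1]$. Hence

$$
\|\Pi^*(\Phi_K(A)-I)\|\le CK^2\|\Pi^*A\|\le CK^2(\mu+\zeta)\to0 .
$$

Moreover, $\gamma(I-\Pi^*)\preceq L+\zeta I$, so Lemma A.1 gives

$$
\|(I-\Pi^*)\Phi_K(A)\|^2\le C(K^{-2}+\zeta)/\gamma\to0 .\qquad∎
$$

# C Stop timing

Let $L^*=h\alpha\mathbf L(P^*)$, and let $\Pi^*$ average within clusters. The matrix $L-L^*$ is a Laplacian, so it is positive semidefinite. Its spectral norm and its absolute row sums are at most $2\xi$.

## C.1 Proof of Theorem 6.1

Lemmas A.1 and 5.1 give $G_K\le4\sqrt n\log n$ and $s=K\sqrt\mu=O(\log n)$. In particular, $\ell\asymp\log n$.

**Unstable eigenvectors.** We have $\lambda_R(L)\le2\xi<\mu\le\gamma\le\lambda_{R+1}(L)$. Thus $A$ has exactly $R-1$ negative eigenvalues. They lie in $[-\mu,-\mu+2\xi]$, and their eigenvectors are orthogonal to $\mathbf 1$.

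Let $u$ be a column of $U$, so that $Lu=\lambda u$ with $\lambda\le2\xi$. By (T.S), $T=I-L$ and $T_*=I-L^*$ are stochastic matrices. For $\tau=\lceil\gamma^{-1}\log n\rceil$, we have $\|T_*^\tau-\Pi^*\|\le1/n$. By telescoping, the absolute row sums of $T^\tau-T_*^\tau$ are at most $2\tau\xi$. The decomposition

$$
u-\Pi^*u=(I-T^\tau)u+(T^\tau-T_*^\tau)u+(T_*^\tau-\Pi^*)u
$$

then gives $\|u-\Pi^*u\|_\infty\le4\tau\xi\|u\|_\infty+1/n$. Since $\tau\xi\to0$ and $\|\Pi^*u\|_\infty\le(\pi_0n)^{-1/2}$,

$$
\|u\|_\infty=O(n^{-1/2}),\qquad \|u-\Pi^*u\|_\infty=o(n^{-1/2}).\tag{C.1}
$$

**Nonlinear error.** By (C.1), $\nu=O(n^{-1/2})$, so $B=O(\log n)$ and

$$
\vartheta=O(\varepsilon^2\sqrt n\log^6n)=O(\log^{-2}n).
$$

Theorem 5.2 gives $\|y^K-\Phi_K(A)y^0\|_\infty=O(\varepsilon)$ with probability at least $1-1/n$. This is negligible against $\varepsilon G_K/\sqrt n\ge\varepsilon\log n$.

**Linear term.** The nonnegative spectrum of $A$ contributes Gaussian coordinates of variance at most $\varepsilon^2$. Their maximum is $O_{\mathbb P}(\varepsilon\sqrt{\log n})$, which is also negligible. For each negative eigenvalue $\sigma$, Lemma 5.1 gives

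$$
\Big|\log\frac{\Phi_K(\sigma)}{G_K}\Big|\le\frac{CK\xi}{\sqrt\mu}=O\Big(\frac{\xi\log n}\mu\Big)=o(1).
$$

Let the columns of $W$ be an orthonormal basis of the cluster-constant vectors orthogonal to $\mathbf 1$. Its rows have norm $O(n^{-1/2})$. By (C.1), $U=WH+E$, where $H$ is square of size $R-1$ and all entries of $E$ are $o(n^{-1/2})$. Thus $\|E\|=o(1)$, and $H^\top H$ and $HH^\top$ both equal $I+o(1)$.

Since $W^\top y^0=O_{\mathbb P}(\varepsilon)$ and $E^\top y^0=o_{\mathbb P}(\varepsilon)$, the negative spectrum contributes

$$
G_K\big(WW^\top y^0+o_{\mathbb P}(\varepsilon/\sqrt n)\big),
$$

uniformly over points. On cluster $a$, the map $WW^\top y^0$ equals $\bar y_a-\bar y$. This proves (8).

Each of the finitely many differences $\bar y_a-\bar y_{a'}$ is a centered Gaussian with coordinate variance at least $\varepsilon^2/n$. Their minimum length, divided by $\varepsilon/\sqrt n$, is therefore bounded away from zero in probability. The last claim follows. ∎

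## C.2 Proof of Proposition 6.2

**Part 1.** Let $\Omega=\{y^0:\|y^0\|_\infty\le1/20\}$. The ellipse of Lemma 4.4 lies in $\Omega$ with probability tending to one.

Each point of $y-F^{\rm att}(y)$ is a convex combination of points of $y$. Also $\|F^{\rm rep}(y)\|_\infty\le4\mu\|y\|_\infty$ when $\|y\|_\infty\le1/10$. Since $k\mu\le k\gamma\le c$, starts in $\Omega$ satisfy $\|y^j\|_\infty\le1/10$ for $j\le k$.

For a unit vector $x^0$, let $x^j=(Dy^j)x^0$ and $M_j=M(y^j)$. Lemma 4.1 gives

$$
\|x^{j+1}\|^2\le(1+C\mu)\|x^j\|^2-\|x^j\|_{M_j}^2 .
$$

For small $c$, it follows that $\|x^j\|\le2$ and $\sum_{j<k}\|x^j\|^2_{M_j}\le2$. If $v$ is a unit vector with $\|v\|_L^2\le2\gamma$, then

$$
|\langle v,x^k-x^0\rangle|\le\sqrt{2\gamma}\sum_{j<k}\|x^j\|_{M_j}+Ck\mu\le C\sqrt c .
$$

Apply Lemma 4.4 with $\ell=10$. For small $c$ and large $n$, it gives $|\langle v,y^k-y^0\rangle|\le\varepsilon/20$ with probability at least $0.99$.

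Take $v_1$ to be a unit eigenvector of $L^*$ with eigenvalue $\gamma$, placed in the first map coordinate. Take $v_2,v_3$ to be the unit vectors that measure the difference between the first two cluster means, one in each coordinate. All three have $\|v\|_L^2\le\gamma+2\xi\le2\gamma$. Each $\langle v,y^0\rangle$ is $N(0,\varepsilon^2)$, so with probability at least $3/4$,

$$
|\langle v_1,y^k\rangle|\ge\varepsilon/20,\qquad |\langle v_2,y^k\rangle|,\ |\langle v_3,y^k\rangle|\le3\varepsilon .
$$

The first bound gives $d_{\rm in}\ge\|(I-\Pi^*)y^k\|/\sqrt n\ge\varepsilon/(20\sqrt n)$. The others give $d_{\rm out}\le6\varepsilon/\sqrt{\pi_0n}+2d_{\rm in}$. This proves Part 1.

**Part 2.** We use the diameter argument familiar from network lower bounds (Scaman et al., 2017). Take a cubic expander on $N$ vertices, with spectral gap at least an absolute constant. Replace each edge by a path of length $m$. Let $P$ put equal weights on the edges of two disjoint copies of this graph.

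For a function $f$ on one copy, let $\mathcal E(f)$ be the sum of its squared edge differences, and let $\bar f$ be its mean over the original vertices. Expansion and Cauchy–Schwarz along the paths give

$$
\sum_{v\ \rm original}(f(v)-\bar f)^2\le Cm\,\mathcal E(f).
$$

Comparing every other vertex with an endpoint of its path gives $\sum_v(f(v)-\bar f)^2\le Cm^2\mathcal E(f)$. Thus $\kappa\le Cm^2$. A tent function on one path shows that $\kappa\ge cm^2$. Each copy has diameter at least $cm\log N\ge c'\sqrt\kappa\log n$.

Choose vertices $i,j$ in one copy at distance greater than $2\deg p$, and let $j'$ be the twin of $j$ in the other copy. For $y=p(\mathbf L(P))y^0$, the points $y_i,y_j,y_{j'}$ depend on disjoint sets of initial points, so they are independent. Also $y_j$ and $y_{j'}$ have the same law. Hence $|y_i-y_j|<|y_i-y_{j'}|$ has probability at most $1/2$, and this inequality is necessary for $d_{\rm in}<d_{\rm out}$. ∎

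# D Proof of Proposition 7.1

**Part 1.** Let $d$ be the initial difference within a pair. The attractive force on its first point differs from the linearized force by

$$
\tfrac12|d-g_1(d)|=\frac{|d|^3}{2(1+|d|^2)} .
$$

The $n/2$ variables $|d|^2/(4\varepsilon^2)$ are independent standard exponentials. With probability tending to one, some pair has $|d|\ge x$, and $\|y^0\|_\infty\le Cx$. The repulsive terms contribute $O(hx)$, which is negligible for small $h$.

**Part 2.** Let $\Pi^*$ average within pairs. Then $\Pi^*F^{\rm att}=0$. Since $|g_1|\le1/2$ and $\sum_{i\ne j}q_{ij}=1$, every map satisfies $\frac1n\sum_i|F_i^{\rm rep}|\le\mu/2$. Formula (A.2) with $A=0$ gives

$$
\frac1n\sum_i\big|(\Pi^*(y^K-y^0))_i\big|\le\frac\mu2\sum_{j<K}(j+2)\le s^2 .
$$

By Lemma 5.1 and (B.1), $G_K\sim\varphi(-s^2)=n^{a+b+o(1)}$. So at most $n^{1-b+o(1)}$ pair means move by more than $\varepsilon G_K$.

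Put $b'=\min(b,1)/2$. The initial pair means are independent, and each has length at least $\varepsilon\sqrt{b'\log n}$ with probability $n^{-b'}$. With probability tending to one, at least $n^{1-b'}/4$ pairs have this property. One of them therefore has a mean that moves by at most $\varepsilon G_K$.

On the same pair, (5) predicts a displacement of $\varphi(-s^2)-1$ times its centered initial mean. The global mean is $O_{\mathbb P}(\varepsilon/\sqrt n)$, so this displacement has length at least $(1-o_{\mathbb P}(1))\varepsilon G_K\sqrt{b'\log n}$. Since $\rho=O(\varepsilon G_K\sqrt{\log n})$, the claim follows.

**Part 3.** Let $P$ be uniform on the edges of the complete binary tree of depth $2K+2$. Choose $h\alpha$ so that $h\alpha p_{ij}=a_0$ on edges, where $a_0\le1/6$ is a small constant. Identify $\mathbb R^2$ with $\mathbb C$, and set $x_v=\mathrm i^{\,\operatorname{depth}(v)}$.

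Away from the root and the leaves, $(Lx)_v=\lambda x_v$ with $\lambda=a_0(3-\mathrm i)$. Since $\Phi_K$ has degree $K$, we have $(\Phi_K(L)x)_v=\Phi_K(\lambda)x_v$ at depth $K+1$.

For $z\notin[-1,1]$, Szegő (1975, Theorem 8.21.7) gives $|C^{(3/2)}_k(z)|^{1/k}\to\max_\pm|z\pm\sqrt{z^2-1}|$. By (4),

$$
|\Phi_K(\lambda)|^{1/K}\to|1-\lambda|^{1/2}\max_\pm\big|\sqrt{1-\lambda}\pm\mathrm i\sqrt\lambda\big|=1+\sqrt{a_0}\,\big|\operatorname{Im}\sqrt{3-\mathrm i}\big|+O(a_0).
$$

The limit exceeds one for small $a_0$. As $K\asymp\log n$, there is $c>0$ with $|\Phi_K(\lambda)|\ge2n^{2c}$ for large $K$.

Take $y^0=n^{-c}x$, and decrease $h\le1$ with $h\alpha$ fixed. Then $A\to L$, so $\|\Phi_K(A)y^0\|_\infty\ge n^c$ for small $h$. On the other hand, every map has $\|F\|_\infty\le3a_0/2+h/2\le1$. Formula (A.2) with $A=0$ therefore gives

$$
\|y^K\|_\infty\le1+\sum_{j<K}(j+2)=O(\log^2n).\qquad∎
$$
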